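# Entropy functions in single-source networks: A short proof of the Chan–Grant theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Grant showed that one source node is enough to make a network coding capacity region as complicated as the set of almost entropic functions. For each $N$ there is a single-source network with two nested sessions, and a linear map $\mathsf T$ from set functions on $N$ elements to rate-capacity tuples, such that $\mathsf T(h)$ is admissible exactly when $h$ is quasi-uniform, and achievable exactly when $h$ is almost entropic. We give a short, self-contained proof using a different network, in which only the source needs to encode. Two elementary inequalities identify $h$ as a conditional entropy function of any code. One further inequality gives their theorem for a single secure session, where, as in their model, every node may use private randomness and a prescribed set of links is wiretapped.

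## I. Introduction

When a network carries one multicast session, its capacity is given by minimum cuts and is attained by linear codes [1], [2]. With several sessions, the known description of the capacity region involves entropy functions [3]. Chan and Grant [4] showed that this is unavoidable, by building multi-source networks whose capacity regions determine the almost entropic functions. In [5] they reached the same conclusion for a single source node, with either two nested sessions or one session and a secrecy constraint.

The proof in [5] forces $N$ link messages to have prescribed joint entropies $h(\alpha)$. The lower bounds come from cuts. The upper bounds are the difficult part. They use a coding subnetwork for each nonempty $\alpha$ and each $i\notin\alpha$, proofs that two of its interior nodes can decode, a result from [4], and an induction. The code construction and the asymptotic argument are not written out. A later treatment [6] reduces general network coding problems to two nested sessions through an entropic outer bound. To reach entropy functions by that route, one still needs a construction such as [4].

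In this paper we prescribe the entropies *conditioned on the common message*. An upper bound then costs one ordinary sink: if a sink has incoming capacity $\lambda_0+h(\alpha)$ and decodes a message of rate $\lambda_0$, its input has entropy at most $h(\alpha)$ given that message. The interior coding, the appeal to [4] and the induction all disappear. For secure multicast, one application of the chain rule replaces the entropy calculation of [5, Proposition 1].

The theorems of [5] exhibit networks with certain properties. We prove them by exhibiting other networks with all of those properties, and do not analyse the particular networks drawn there. Our Theorems 1–4 correspond to Theorems 1–4 of [5].

Section II fixes the model and proves two standard facts. Section III treats nested sessions, and Section IV treats secrecy. Section V derives the consequences for capacity regions.

## II. Background

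We use the model of [5]. Logarithms are to base 2, $|W|$ is the alphabet size of $W$, and $Y_\alpha=(Y_i:i\in\alpha)$.

A network is a finite directed acyclic graph $\mathcal G$ of error-free links. A connection requirement $M$ gives each session $j$ an origin $O(j)$ and a set of destinations $\mathcal D(j)$. We discard sessions with no destination. The session messages $S_j$ are independent and uniform on finite sets.

In a *network code*, each link $e$ carries a finite-valued message $W_e$. It is computed from the sessions and link messages entering the tail of $e$, and from that node's independent private randomness. We write $P_e$ for the probability that some destination decodes incorrectly. If an eavesdropper observes a prescribed set of links, the *leakage* is the mutual information between its observation and the session messages.

Without an eavesdropper, a zero-error code may be taken to be deterministic: fix the private randomness at any value of positive probability.

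**Definition 1.** A tuple $(\lambda,\omega)$ of session rates and link capacities is *admissible* if some code with zero error and zero leakage has $\log|S_j|\ge\lambda_j$ and $\log|W_e|\le\omega_e$ for all $j,e$.

**Definition 2.** The tuple is *achievable* if there are a sequence of codes and constants $r=r(n)>0$ such that $P_e\to0$, the leakage is $o(r)$, and
$$\log|S_j|\ge r\lambda_j-o(r),\qquad \log|W_e|\le r\omega_e+o(r)\quad\text{for all } j,e.$$

A tuple with a negative entry is neither admissible nor achievable.

Let $H_b$ denote binary entropy. Since $\log|S_j|$ is either zero or at least one, Fano's inequality shows that along such a sequence, a destination of $j$ with input $R$ eventually satisfies
$$I(S_j;R)\ge\bigl(1-P_e-H_b(P_e)\bigr)\log|S_j|\ge r\lambda_j-o(r).\tag{1}$$

Let $\mathcal N=\{1,\dots,N\}$. Throughout, $h$ is a real function on the subsets of $\mathcal N$ with $h(\emptyset)=0$, and $h(i)$ means $h(\{i\})$.

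**Definition 3.** The function $h$ is *entropic* if there are discrete random variables $V_1,\dots,V_N$ with $H(V_\alpha)=h(\alpha)$ for all $\alpha$. It is *quasi-uniform* if they can be chosen with every $V_\alpha$ uniform on its support. It is *almost entropic* if it is a limit of entropic functions.

The following facts are standard, from Chan and Yeung [8] and Zhang and Yeung [9] respectively. We include the usual proofs.

**Lemma 1.**

(a) If $h$ is almost entropic, then $h_n/r(n)\to h$ for some quasi-uniform $h_n$ and constants $r(n)>0$.

(b) For finite random variables $S,Y_1,\dots,Y_N$ and $c>0$, the function $\alpha\mapsto cH(Y_\alpha\mid S)$ is almost entropic.

*Proof.* (a) By approximation, it suffices to treat the entropy function of variables $X_{\mathcal N}$ with finite alphabets and rational probabilities. For $n$ a multiple of the denominators, take an $n\times N$ array whose rows have the law of $X_{\mathcal N}$ as their empirical distribution. Permute the rows uniformly at random, and let $V_i$ be column $i$. Then $V_\alpha$ is uniform over the distinct arrangements of its rows. Their number is a multinomial coefficient, which is $2^{nH(X_\alpha)+o(n)}$ by Stirling's formula.

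(b) Take $m>c$ independent copies of a family $X_{\mathcal N}$, and with probability $1-c/m$ replace all $N$ resulting variables by an erasure symbol. For nonempty $\alpha$ the joint entropy is $cH(X_\alpha)+H_b(c/m)$. Letting $m\to\infty$ shows that positive multiples of entropic functions are almost entropic. Entropies add over independent families, so $\sum_s c\Pr(S=s)H(Y_\alpha\mid S=s)$ is almost entropic too. ∎

## III. Incremental Multicast

The network $\mathcal G^\dagger$ has one source node. It holds two sessions $S_0$ and $S_1$, with the same rates as in [5]:
$$\lambda_0=\sum_{i\in\mathcal N}h(i),\qquad \lambda_1=h(\mathcal N).$$
The source has one outgoing link for each of the following messages.

| Message | Index | Capacity |
|---|---|---|
| $Y_i$ | $i\in\mathcal N$ | $h(i)$ |
| $A^\alpha$ | $\alpha\subseteq\mathcal N$ | $h(\alpha)+\sum_{i\notin\alpha}h(i)$ |
| $B^\alpha$ | $\alpha\subseteq\mathcal N$ | $h(\mathcal N)-h(\alpha)$ |

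Each of these links ends at its own relay, which has a link of the same capacity to every sink that observes the message. There are two sinks for each $\alpha\subseteq\mathcal N$, including $\alpha=\emptyset$.

| Sink | Observes | Demands |
|---|---|---|
| public sink $\alpha$ | $Y_\alpha,\ A^\alpha$ | $S_0$ |
| private sink $\alpha$ | $Y_\alpha,\ B^\alpha,\ A^\emptyset$ | $S_0,\ S_1$ |

This defines $\mathcal G^\dagger$, an incremental (nested) connection requirement $M^\dagger$, and a rate-capacity tuple $\mathsf T(h)$. The first two depend only on $N$, and $\mathsf T$ is linear.

The private sinks adapt the type 1 subnetworks of [5]. The public sinks replace its type 2 subnetworks. Three-layer networks of this shape are called *combination networks*. They are studied with nested sessions in [7], and Corollary 1 there is the linear-algebra form of inequality (2) below.

**Lemma 2.** Let $S_0,S_1,Y_i,A^\alpha,B^\alpha$ be finite random variables, with $S_0$ and $S_1$ independent but not necessarily uniform. Let $\delta\ge0$. Suppose that each of $Y_i,A^\alpha,B^\alpha$ has entropy at most its capacity plus $\delta$, and that for every $\alpha$,
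$$I(S_0;Y_\alpha,A^\alpha)\ge\lambda_0-\delta,\qquad I(S_1;Y_\alpha,B^\alpha,A^\emptyset)\ge\lambda_1-\delta.$$
Then $H(A^\emptyset\mid S_0)\le2\delta$, and for every $\alpha$,
$$h(\alpha)-4\delta\le H(Y_\alpha\mid S_0)\le h(\alpha)+(N+2)\delta.$$

*Proof.* The capacities entering public sink $\alpha$ sum to $\lambda_0+h(\alpha)$. Hence
$$H(Y_\alpha,A^\alpha\mid S_0)=H(Y_\alpha,A^\alpha)-I(S_0;Y_\alpha,A^\alpha)\le h(\alpha)+(|\alpha|+2)\delta.\tag{2}$$
This gives the upper bound, and $\alpha=\emptyset$ gives $H(A^\emptyset\mid S_0)\le2\delta$. For the lower bound, independence of $S_0$ and $S_1$ gives
$$\begin{aligned}
h(\mathcal N)-\delta&\le I(S_1;Y_\alpha,B^\alpha,A^\emptyset\mid S_0)\\
&\le H(Y_\alpha\mid S_0)+H(B^\alpha)+H(A^\emptyset\mid S_0)\\
&\le H(Y_\alpha\mid S_0)+h(\mathcal N)-h(\alpha)+3\delta.\qquad∎
\end{aligned}$$

By data processing, a sink learns no more about a session than the messages listed for it reveal, whatever the relays do. The lemma therefore applies to arbitrary codes.

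**Theorem 1.** If $\mathsf T(h)$ is admissible for $(\mathcal G^\dagger,M^\dagger)$, then $h$ is quasi-uniform, and hence entropic.

*Proof.* Take a deterministic zero-error code. By Lemma 2 with $\delta=0$, the message $A^\emptyset$ is a function of $S_0$, and $H(Y_\alpha\mid S_0)=h(\alpha)$.

Given $S_0=s$, private sink $\alpha$ thus recovers $S_1$ from $(Y_\alpha,B^\alpha)$. So each value $y$ of $Y_\alpha$ arises from at most $|B^\alpha|$ of the equally likely values of $S_1$, and
$$p(y\mid s)\le |B^\alpha|/|S_1|\le2^{-h(\alpha)}.$$
The random variable $-\log p(Y_\alpha\mid S_0)$ is therefore at least $h(\alpha)$, which is its mean. Hence it always equals $h(\alpha)$. Conditioned on any one value of $S_0$, every $Y_\alpha$ is thus uniform on $2^{h(\alpha)}$ points. ∎

The code for the converse uses two devices from [4], [5]: masking by independent uniform variables, and indexing a point within its fibre.

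**Theorem 2 (Converse).** If $h$ is quasi-uniform, then $\mathsf T(h)$ is admissible for $(\mathcal G^\dagger,M^\dagger)$.

*Proof.* Let $V_{\mathcal N}$ be quasi-uniform with entropy function $h$. Identify the support of $V_i$ with the cyclic group of order $2^{h(i)}$. Let $U_i$ be uniform on that group, with $U_1,\dots,U_N,V_{\mathcal N}$ independent. Put
$$S_0=U_{\mathcal N},\qquad S_1=V_{\mathcal N},\qquad Y_i=U_i+V_i,\qquad A^\alpha=(V_\alpha,U_{\mathcal N\setminus\alpha}).$$
Each value of $V_\alpha$ extends to exactly $2^{h(\mathcal N)-h(\alpha)}$ values of $V_{\mathcal N}$. Let $B^\alpha$ be the index of $V_{\mathcal N}$ among them. The relays forward their inputs. All rates and capacities are met with equality.

Public sink $\alpha$ subtracts $V_\alpha$ from $Y_\alpha$, and then has all of $U_{\mathcal N}$. Private sink $\alpha$ reads $U_{\mathcal N}$ from $A^\emptyset$, subtracts $U_\alpha$ from $Y_\alpha$ to get $V_\alpha$, and uses $B^\alpha$ to find $V_{\mathcal N}$. ∎

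**Theorem 3.** The tuple $\mathsf T(h)$ is achievable for $(\mathcal G^\dagger,M^\dagger)$ if and only if $h$ is almost entropic.

*Proof.* Suppose $\mathsf T(h)$ is achievable. By (1), Lemma 2 applies to the function $rh$ with $\delta=o(r)$. Hence $H(Y_\alpha\mid S_0)/r\to h(\alpha)$ for every $\alpha$, and $h$ is almost entropic by Lemma 1(b).

Conversely, take $h_n$ and $r(n)$ from Lemma 1(a). Each $\mathsf T(h_n)$ is admissible by Theorem 2, and $\mathsf T(h_n)/r(n)\to\mathsf T(h)$ by linearity. ∎

## IV. Secure Multicast

Secure network coding was introduced by Cai and Yeung [10]. The idea of making a given network carry secret keys in place of its sessions is due to Chan and Grant [5]. Huang, Ho, Langberg and Kliewer [11] developed it into a reduction from multiple unicast to a more restricted secure problem, with one sink, unit links and any one link wiretapped. Their proof reaches a bound on the mutual information between a key and its received version through a series of entropy estimates. For the theorem of [5], the network can be arranged so that such a bound is immediate.

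Let $(\mathcal G,M)$ be any multicast problem without secrecy constraints, let $(\lambda,\omega)$ be a tuple for it, and put $\rho=\sum_j\lambda_j$. To form $\mathcal G^\star$, keep $\mathcal G$ and its capacities, and remove its sessions and demands. Then add:

- a source node holding the only session $X$, of rate $\rho$;
- a key node $k_j$ and an encrypting node $c_j$ for each former session $j$;
- a sink $t_{j,d}$ demanding $X$, for each $j$ and each $d\in\mathcal D(j)$.

The new links are as follows. We name only the messages needed in the proofs.

| Link | Capacity | Message |
|---|---|---|
| $k_j\to O(j)$ | $\lambda_j$ | $K_j$ |
| $k_j\to c_j$ | $\lambda_j$ | |
| source $\to c_j$ | $\lambda_j$ | |
| $c_j\to t_{j,d}$ | $\lambda_j$ | $C_{j,d}$ |
| $d\to t_{j,d}$ | $\lambda_j$ | $L_{j,d}$ |
| source $\to t_{j,d}$ | $\rho-\lambda_j$ | $Z_{j,d}$ |

One eavesdropper observes all the $C_{j,d}$. Call this secure problem $(\mathcal G^\star,M^\star)$ and its tuple $(\lambda,\omega)^\star$. The problem depends only on $(\mathcal G,M)$, and the tuple is linear in $(\lambda,\omega)$. The key nodes have no inputs, so the $K_j$ are mutually independent in every code.

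**Proposition 1.** In any code on $\mathcal G^\star$, the inputs $C,Z,L$ of sink $t_{j,d}$ satisfy
$$I(K_j;L)\ge I(X;C,Z,L)-I(X;C)-H(Z).\tag{3}$$
Consequently, if $(\lambda,\omega)^\star$ is admissible, so is $(\lambda,\omega)$.

*Proof.* The tuple $(X,C,Z,K_j)$ is determined by $X$ and the randomness at the source, $c_j$ and $k_j$. The message $L$ is determined by $K_j$ and the randomness at the other key nodes and in $\mathcal G$. Hence $(X,C,Z)\to K_j\to L$ is a Markov chain, and
$$I(X;L\mid C,Z)\le I(X,C,Z;L)\le I(K_j;L).$$
Inequality (3) now follows from the chain rule
$$I(X;C,Z,L)=I(X;C)+I(X;Z\mid C)+I(X;L\mid C,Z).$$

For a code witnessing admissibility, (3) gives
$$I(K_j;L_{j,d})\ge\rho-0-(\rho-\lambda_j)=\lambda_j\ge\log|K_j|.$$
So $K_j$ is uniform on $2^{\lambda_j}$ values and is a function of $L_{j,d}$, which node $d$ computes. The restriction of the code to $\mathcal G$ is thus a zero-error code for $M$ with session messages $K_j$. ∎

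**Proposition 2 (Converse).** If $(\lambda,\omega)$ is admissible and each $2^{\lambda_j}$ is an integer, then $(\lambda,\omega)^\star$ is admissible.

*Proof.* Take a zero-error code on $\mathcal G$. Restrict session $j$ to $2^{\lambda_j}$ values, and identify these with a cyclic group. Let $X=(X_j)_j$ be uniform on the product of these groups.

Node $k_j$ draws a uniform $K_j$ and sends it on both of its links. The code on $\mathcal G$ delivers $K_j$ to each $d\in\mathcal D(j)$, and the source sends $X_j$ to $c_j$. Put
$$C_{j,d}=X_j+K_j,\qquad L_{j,d}=K_j,\qquad Z_{j,d}=(X_l)_{l\ne j}.$$
Every sink recovers $X$. The eavesdropper sees only $(X_j+K_j)_j$, which is independent of $X$. ∎

**Theorem 4.**

(a) Let $(\mathcal G,M)$ be any multicast problem without secrecy constraints, let $(\lambda,\omega)$ be nonnegative, and put $\bar\lambda_j=\log\lceil2^{\lambda_j}\rceil$. Then $(\lambda,\omega)$ is admissible if and only if $(\bar\lambda,\omega)^\star$ is admissible for the single-session secure problem $(\mathcal G^\star,M^\star)$.

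(b) For the secure problem built from $(\mathcal G^\dagger,M^\dagger)$, the tuple $\mathsf T(h)^\star$ is admissible if and only if $h$ is quasi-uniform, and achievable if and only if $h$ is almost entropic.

*Proof.* (a) Alphabet sizes are integers, so $(\lambda,\omega)$ is admissible exactly when $(\bar\lambda,\omega)$ is. Apply Propositions 1 and 2.

(b) If $h$ is quasi-uniform, then $2^{\lambda_0}$ and $2^{\lambda_1}$ are integers. The admissibility statement therefore follows from the two propositions and Theorems 1 and 2. Since $\mathsf T(h)^\star$ is linear in $h$, Lemma 1(a) then gives achievability for every almost entropic $h$.

Now suppose $\mathsf T(h)^\star$ is achievable. By (1) and (3),
$$I(K_j;L_{j,d})\ge r\lambda_j-o(r)\qquad\text{for } j\in\{0,1\},\ d\in\mathcal D(j).$$
By data processing, this remains true when $L_{j,d}$ is replaced by the messages that $d$ observes in Section III. So Lemma 2 applies to $rh$ with $\delta=o(r)$, and with the independent keys $K_0,K_1$ in place of $S_0,S_1$. Thus $H(Y_\alpha\mid K_0)/r\to h(\alpha)$, and $h$ is almost entropic by Lemma 1(b). ∎

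## V. Implications and conclusion

The three consequences drawn in [5] follow for both of our networks when $N=4$. Here the capacity region is the set of achievable rate-capacity tuples.

1. *The capacity region is not polyhedral.* Its inverse image under a linear map is the cone of almost entropic functions on four elements, which is not polyhedral by a theorem of Matúš [12].

2. *No finite linear programming bound is tight.* Finitely many linear constraints define a polyhedron, even when auxiliary variables are allowed.

3. *Linear codes over finite fields do not achieve the whole region.* In such a code, all messages are linear in uniform session and randomness vectors. Then $H(Y_\alpha\mid S_0)$, or $H(Y_\alpha\mid K_0)$ in the secure case, is a multiple of the rank function of four subspaces. It satisfies Ingleton's inequality [13], and hence so does the normalized limit $h$. Some entropic functions on four elements violate that inequality [14].

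Yashfe [15, Theorem 1] has since proved that no algorithm decides, given $N$ and an integer-valued $h$, whether $h$ is almost entropic. Our maps have integer coefficients. His theorem therefore implies that achievability of integer tuples is undecidable for both families of networks, when $N$ is part of the input.

For two nested sessions, these difficulties do not depend on coding inside the network. They already occur in combination networks, where the source encodes and every relay simply forwards what it receives.
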